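\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\wH}{\widetilde{H}}
\newcommand{\wI}{\widetilde{I}}
\newcommand{\ho}{\widehat{\omega}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title[Friction-adaptive descent selects flat minima]{Friction-adaptive descent selects flat minima: a deterministic trace--determinant law}
\author{Claude}
\date{Autonomous unpublished manuscript}

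\begin{document}

\begin{abstract}
We determine which minimizer kinetic friction-adaptive descent (KFAD) selects when it is run without linear damping on a function whose minima form a manifold. The control law brings the energies of the transverse vibrations into fixed proportions, whatever their initial values, and the vibrations then push the state along the manifold. Under nonresonance and genericity assumptions, almost every trajectory attracted to the manifold converges to a local minimizer of $\log\det'\nabla^2f+4\alpha^{-2}\tr\nabla^2f$. Here $\det'$ is the product of the nonzero eigenvalues and $\alpha$ is the relaxation rate of the friction.

The result holds for every $\alpha$ in codimension one, and in any codimension when $\alpha$ exceeds twice the largest vibrational frequency. This threshold is sharp: just below it, almost every trajectory may fail to converge. No noise, small parameter or knowledge of the minimum value is involved. Cubic damping is included as a limiting case, and selects local minimizers of the determinant.
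\end{abstract}

\maketitle

\section{Introduction}

We consider the minimization of a smooth function $f:\R^d\to\R$ whose minima are not isolated, but fill a submanifold $M$. This is the usual situation for a model with more parameters than data. The objective does not distinguish between the points of $M$, and the question is which of them a given optimization dynamics selects.

For the gradient flow, and for linearly dissipated Hamiltonian dynamics \cite{Po},
\[
\dot x=p,\qquad \dot p=-\nabla f(x)-\gamma p,\qquad \gamma>0,
\]
the answer is dictated by the initial condition. If the Hessian is positive definite across $M$, every point of $M$ is a stable equilibrium, and a trajectory which starts near it stops near it.

Karoni, Leimkuhler and Stoltz \cite{KLS} proposed to let a Nos\'e--Hoover control law set the friction. Without linear damping, their kinetic friction-adaptive descent (KFAD) reads
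\begin{equation}\label{eq:kfad}
\dot x=p,\qquad \dot p=-\nabla f(x)-\xi p,\qquad \dot\xi=\mu^{-1}\|p\|^2-\alpha\xi,
\end{equation}
with $\alpha,\mu>0$. They proved exponential convergence for strongly convex $f$ when a term $-\gamma p$ with $\gamma>0$ is added. Their best results on Morse clusters were nevertheless obtained with $\gamma=0$, and they suggested that the dynamics then remains nearly Hamiltonian and keeps exploring at low energy. The choice $\gamma=0$ is also favored for the variants used to train neural networks \cite{KRLS,RL}. For $\gamma=0$ and strongly convex $f$, Rajpal and Leimkuhler \cite{RL} obtained convergence, with an energy of order $1/t$. This leaves open where the exploration leads when there are many minimizers, and whether it ever ends. For the related damping forces $-\|p\|^{a}p$, the {\L}ojasiewicz method gives convergence when $a$ is small \cite{Ch}, but convergence can fail in the cubic case $a=2$, which is the one resembling \eqref{eq:kfad}; see \cite{ABC}.

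A separate line of work studies algorithms that prefer flat minima. Stochastic gradient descent with label noise decreases the trace of the Hessian along $M$ in the limit of small stepsizes \cite{BGVV,LWA}. Normalized gradient descent decreases its largest eigenvalue \cite{ALP}. The result closest to the present one is due to Caporali, Altschuler and Hanin \cite{CAH}. They design a stepsize rule, based on the minimum value of $f$, which holds gradient descent at its stability limit and converges to a local minimizer of the largest eigenvalue. These mechanisms rely on noise or on the time discretization.

In this article we show that the differential equation \eqref{eq:kfad} has a selection principle of its own, which involves the whole spectrum. Let $\lambda_j=\omega_j^2$, $1\le j\le k$, be the nonzero eigenvalues of the Hessian on $M$, and set
\begin{equation}\label{eq:R}
R=\sum_{j=1}^k\Big(\log\lambda_j+\frac{4\lambda_j}{\alpha^2}\Big)=\log{\det}'\,\nabla^2f+\frac4{\alpha^2}\tr\nabla^2f .
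\end{equation}
We assume that the frequencies $\omega_j$ have no resonance of order at most four and satisfy a genericity condition. Our main result, Theorem~\ref{thm:main}, is that \emph{if $k=1$ or $\alpha>2\max_j\omega_j$ on $M$, then almost every trajectory attracted to $M$ converges to a local minimizer of $R$, and every such minimizer attracts an open set.} For arbitrary $\alpha$, almost every convergent trajectory ends at a critical point of $R$ (Theorem~\ref{thm:limits}). The constant $2$ cannot be lowered (Proposition~\ref{prop:sharp}).

The mechanism is the following. The variable $\xi$ is a filtered copy of the kinetic energy. The $j$th transverse mode leaves in it a ripple of frequency $2\omega_j$, whose in-phase part is reduced by the factor $\alpha^2/(\alpha^2+4\lambda_j)$. On average this ripple damps only the mode that created it. The mode energies $E_j$ are thereby driven to the proportions
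\[
E_j\propto\alpha^2+4\lambda_j .
\]
Each mode exerts the force $-E_j\nabla\log\omega_j$ along $M$, and in these proportions the forces add up to a positive multiple of $-\nabla R$. The force itself is classical in the theory of strongly constrained systems \cite{RU,Ta,BS}. There the weights of the modes are fixed by the initial data, and a log-determinant arises at thermal equilibrium \cite{Fi}. Here the zero-temperature control law erases the initial weights.

As an illustration, take $f(x)=\frac12(x^TAx-1)^2$, with $A$ positive definite with simple eigenvalues. Under linear damping, every point of the ellipsoid $x^TAx=1$ is stable. Under \eqref{eq:kfad}, for all $\alpha,\mu>0$ and almost every initial condition, $x(t)$ converges to an endpoint of the longest axis.

Section~\ref{sec:setting} describes the setting. Section~\ref{sec:dyn} derives the equations for the mode energies. Section~\ref{sec:null} shows that several unstable behaviors occur only on sets of measure zero. Section~\ref{sec:cv} constructs a Lyapunov function and proves the convergence theorems, and Section~\ref{sec:ex} contains examples.

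\section{Friction-adaptive descent near a manifold of minima}\label{sec:setting}

Let $f\in C^\infty(\R^d)$. Let $M$ be a connected embedded submanifold, of dimension $n\ge1$ and codimension $k\ge1$, on which $f=0$, $\nabla f=0$, and $\nabla^2f$ is positive semidefinite of rank $k$. We do not require $M$ to be closed or to consist of global minima. The frequencies $\omega=(\omega_1,\dots,\omega_k)$ are listed in increasing order. Gradients and Hessians of functions on $M$ refer to the induced metric.

We denote by $\cB$ the set of initial conditions with $\xi_0\ge0$ and $(x_0,p_0)\notin M\times\{0\}$ for which $x(t)$ is defined and bounded for $t\ge0$ and has all its accumulation points in $M$. Null sets refer to Lebesgue measure, which is written $|\cdot|$.

\subsection{Assumptions}
The first assumption is in force throughout.
\begin{enumerate}
\item[(A1)] $m\cdot\omega(y)\ne0$ for all $y\in M$ and $m\in\mathbb Z^k$ with $0<\sum_j|m_j|\le4$.
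\end{enumerate}
It is automatic for $k=1$. In general it is a restriction, and it makes the $\omega_j$ distinct and smooth. For a manifold that contains resonant points, one takes for $M$ any component of their complement. The results then concern all bounded trajectories whose accumulation points are nonresonant points of the manifold.

Define
\[
G(s)=2\log s+\frac{4s^2}{\alpha^2},\qquad g(s)=G'(s)=\frac2s+\frac{8s}{\alpha^2}.
\]
Note that $g'(s)<0$ exactly when $s<\alpha/2$. For a nonempty set $S\subset\{1,\dots,k\}$, let $R_S=\sum_{j\in S}G(\omega_j)$. A critical point $y^*$ of $R_S$ is also critical for $y\mapsto\sum_{j\in S}g(\omega_j(y^*))\,\omega_j(y)$. We call $W_S(y^*)$ the Hessian of the latter function, so that at $y^*$
\begin{equation}\label{eq:W}
\nabla^2R_S=W_S+\sum_{j\in S}g'(\omega_j)\nabla\omega_j\nabla\omega_j^T .
\end{equation}
When $S=\{1,\dots,k\}$ we say that $S$ is full and omit the subscript, in agreement with \eqref{eq:R}.
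\begin{enumerate}
\item[(A2)] At each critical point of each $R_S$, the matrices $\nabla^2R_S$ and $W_S$ are invertible and $\omega_1,\dots,\omega_k$ are rationally independent. At each critical point of $R$ where $W$ is positive definite and $\nabla^2R$ is not, the square roots of the eigenvalues of $W$ are rationally independent.
\end{enumerate}
For $k=1$ this only says that $\lambda_1$ is a Morse function. The condition is generic for every $k$. Indeed, its failure imposes on the $2$-jet of $\omega$ at some point the $n$ equations $\nabla R_S=0$ and one further equation from a countable list. By Thom's jet transversality theorem \cite{Hi}, (A2) therefore holds for a residual set of maps $\omega$. Any small perturbation of $\omega$ is obtained by adding to $f$ a term quadratic in the normal displacement.

\subsection{Normal modes}
For $x$ near $M$, let $y$ be its projection on $M$, and let $\mathbf e_j(y)$ be unit eigenvectors associated with $\lambda_j(y)$. Write
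\[
x=y+\sum_j\omega_j(y)^{-1/2}q_j\,\mathbf e_j(y).
\]
In a chart of $M$, let $(v,r)$ be the momenta conjugate to $(y,q)$. Let $\cO_m$ denote the smooth functions of $(x,p)$ that vanish to order $m$ on $M\times\{0\}$. Then $r_j=\omega_j^{-1/2}p\cdot\mathbf e_j$, and $v$ represents the tangential part $p_T$ of $p$ up to $\cO_2$. The functions
\[
T=\tfrac12\|p_T\|^2,\qquad I_j=\tfrac12(q_j^2+r_j^2),\qquad E_j=\omega_j(y)I_j
\]
do not depend on the chart or on the signs of the $\mathbf e_j$. We have
\[
\|p\|^2=2T+\sum_j\omega_jr_j^2,\qquad H:=f+\tfrac12\|p\|^2=T+\sum_jE_j+\cO_3 .
\]
We set $\eps=\sqrt H$, which is locally comparable to $\|x-y\|+\|p\|$.

The orbital derivative of a function $\phi(x,p)$ is $\cL\phi-\xi\,p\cdot\nabla_p\phi$, where $\cL=p\cdot\nabla_x-\nabla f\cdot\nabla_p$ and $p\cdot\nabla_p=v\cdot\partial_v+r\cdot\partial_r$. The leading part of $\phi\in\cO_m$ is a homogeneous polynomial of degree $m$ in $(v,q,r)$ with coefficients depending on $y$. By Hamilton's equations, $\cL$ preserves $\cO_m$ and acts on leading parts as
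\[
\cL_0=\sum_j\omega_j(y)\Theta_j,\qquad \Theta_j=r_j\partial_{q_j}-q_j\partial_{r_j}.
\]
We write $\langle\phi\rangle$ for the average of the leading part over the rotations generated by the $\Theta_j$.

\section{Dynamical systems analysis}\label{sec:dyn}

In this section $K\subset M$ is compact, and estimates are uniform for $y\in K$. The positive constants $c,C$ may change from line to line. The method is classical averaging \cite{AKN}, with the decaying amplitude $\eps$ in the role of the small parameter.

\subsection{Elementary properties}

\begin{lemma}\label{lem:basic}
Along every solution starting in $\cB$, $\xi\ge0$, $(x,p)\notin M\times\{0\}$, and $(p,\xi)\to0$. If $M$ is compact, $\cB$ contains all states near $M\times\{0\}\times\{0\}$ with $\xi\ge0$ and $(x,p)\notin M\times\{0\}$.
\end{lemma}

\begin{proof}
The first two claims follow from $\dot\xi\ge-\alpha\xi$ and from uniqueness of solutions. The function $H+\mu\xi^2/2$ has derivative $-\alpha\mu\xi^2$. Hence the solution is bounded when $x$ is, and by LaSalle's principle $\xi=0$, $p=0$ and $\nabla f=0$ on its limit set. If $M$ is compact, the same function confines nearby solutions to a tube around $M$ in which $f$ has no other critical point.
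\end{proof}

The next result provides approximate invariants of the Hamiltonian part.

\begin{lemma}\label{lem:avg}
For $\phi\in\cO_m$ with $m\le4$, there is $\chi\in\cO_m$ such that $\cL\chi=\phi-\langle\phi\rangle+\cO_{m+1}$. Moreover, there are functions $\widehat I_j=I_j+\cO_3$ with $\cL\widehat I_j\in\cO_5$.
\end{lemma}

\begin{proof}
Monomials in $v$ and $q_j\pm\mathrm ir_j$ are eigenfunctions of $\cL_0$. By (A1), in degree at most four the eigenvalue vanishes only for rotation-invariant monomials. So $\cL_0$ is invertible on homogeneous polynomials of zero average. The solution of zero average is unique, hence defined on all of $M$.

Next, $\cL I_j=-\Theta_jH\in\cO_3$ has zero average and is odd in $p$. Its corrector $\chi$ is even in $p$, so $\cL(I_j-\chi)\in\cO_4$ is odd in $p$. The average of this function is odd as well. It is also a polynomial in $v$ and $I$ of total degree four, hence even. It therefore vanishes, and a second correction gives $\widehat I_j$.
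\end{proof}

We now show that the friction is asymptotically a function of $(x,p)$. Let $\kappa_j=\alpha^2/(\alpha^2+4\lambda_j)=2/(\omega_jg(\omega_j))$, and define $\Xi$ by
\begin{equation}\label{eq:Xi}
\alpha\mu\,\Xi=2T+\sum_jE_j+\sum_j\kappa_j\omega_j\Big(\frac{r_j^2-q_j^2}2+\frac{2\omega_j}\alpha q_jr_j\Big).
\end{equation}
The $j$th term of the last sum is at most $\sqrt{\kappa_j}E_j$ in absolute value, so that $\Xi\ge c\eps^2$.

\begin{lemma}\label{lem:slave}
There is $C_1>0$ such that, for $\eps_0$ small enough, a solution can leave
\[
\cU_K=\big\{y\in K,\ 0<\eps\le\eps_0,\ |\xi-\Xi|\le C_1\eps^3\big\}
\]
only if $y$ leaves $K$. Every solution starting in $\cB$ eventually stays in $\cU_K$ for some $K$. For each $N\ge3$ there is $\Xi_N=\Xi+\cO_3$ such that $\xi=\Xi_N+O(\eps^N)$ along every such solution.
\end{lemma}

\begin{proof}
For $\Xi_N\in\cO_2$, the difference $\eta=\xi-\Xi_N$ satisfies
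\begin{equation}\label{eq:eta}
\dot\eta=-(\alpha-p\cdot\nabla_p\Xi_N)\,\eta+\big[\mu^{-1}\|p\|^2-(\alpha+\cL)\Xi_N+\Xi_N\,p\cdot\nabla_p\Xi_N\big].
\end{equation}
From $\Theta_j(r_j^2-q_j^2)=-4q_jr_j$ and $\Theta_j(q_jr_j)=r_j^2-q_j^2$ one checks that $(\alpha+\cL_0)\Xi=\|p\|^2/\mu$. The bracket is thus in $\cO_3$ for $\Xi_3=\Xi$. Since $\alpha+\cL_0$ is invertible in every degree, induction gives $\Xi_N$ for which the bracket is in $\cO_N$.

As $\dot H=-\xi\|p\|^2$, we have $-\xi\le\dot\eps/\eps\le0$. Hence
\[
\frac{\rd}{\rd t}\frac\eta{\eps^N}=-\big(\alpha+O(\eps^2+\xi)\big)\frac\eta{\eps^N}+O(1).
\]
All the claims follow from this equation and Lemma~\ref{lem:basic}, with $K$ a compact neighborhood in $M$ of the limit set.
\end{proof}

We decrease $\eps_0$ below without further mention.

\subsection{Slow dynamics of the mode energies}

\begin{proposition}\label{prop:slow}
There are functions $\wH=H+\cO_4$ and $\wI_j=I_j+\cO_3$ with the following property. Set
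\[
a_j=\frac{\wI_j}{\wH},\qquad\theta=\frac TH,\qquad u_j=\frac{a_j}{g(\omega_j(y))},\qquad\bar u=\sum_ja_j\omega_j(y)u_j,
\]
and denote by a prime the derivative in the time $\tau$ given by $\rd\tau=\wH\,\rd t/(\alpha\mu)$. Then, in $\cU_K$,
\begin{align}
\theta+a\cdot\omega(y)&=1+O(\eps),\label{eq:constraint}\\
(\log\wH)'&=-(1+\theta)^2-\bar u+O(\eps),\label{eq:H}\\
a_j'&=a_j\big[\theta(1+\theta)+\bar u-u_j\big]+O(\eps).\label{eq:a}
\end{align}
Moreover, for each smooth vector field $V$ on $M$ there is $P_V\in\cO_1$ such that
\begin{equation}\label{eq:P}
P_V'=-\sum_ja_j\nabla\omega_j\cdot V+O(\theta+\eps).
\end{equation}
\end{proposition}

\begin{proof}
In $\cU_K$, the time derivatives of $\widehat I_j$ and $H$ are $-\Xi r_j^2+O(\eps^5)$ and $-\Xi\|p\|^2+O(\eps^5)$. Let $Q=2T+\sum_jE_j$. Using $r_j^2=I_j+(r_j^2-q_j^2)/2$ and \eqref{eq:Xi}, we find
\begin{equation}\label{eq:averages}
\alpha\mu\langle\Xi r_j^2\rangle=I_j\Big(Q+\frac{I_j}{g(\omega_j)}\Big),\qquad
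\alpha\mu\langle\Xi\|p\|^2\rangle=Q^2+\sum_j\frac{E_jI_j}{g(\omega_j)} .
\end{equation}
We define $\wI_j$ and $\wH$ by adding to $\widehat I_j$ and $H$ the correctors of $\Xi r_j^2$ and $\Xi\|p\|^2$ given by Lemma~\ref{lem:avg}. Their time derivatives are then $-\langle\Xi r_j^2\rangle+O(\eps^5)$ and $-\langle\Xi\|p\|^2\rangle+O(\eps^5)$. The expansion of $H$ gives \eqref{eq:constraint} and $Q/\wH=1+\theta+O(\eps)$. Equations \eqref{eq:H} and \eqref{eq:a} follow.

Finally, $\phi=p\cdot V(y)$ equals $v\cdot V+\cO_2$. By Hamilton's equations, $\cL\phi\in\cO_2$ and $\langle\cL\phi\rangle=-\sum_jI_j\nabla\omega_j\cdot V+O(T)$, because the $\cO_2$ part of $\phi$ contributes a term of zero average. We take $P_V=(\phi-\chi)/(\alpha\mu)$, with $\chi$ the corrector of $\cL\phi$. The friction contributes $O(\eps^3)$ to $\dot P_V$.
\end{proof}

By \eqref{eq:H}, $c\le\rd(1/\wH)/\rd t\le C$ and $(\log\wH)'\le-1/2$. If a solution stays in $\cU_K$ from a time $t_0$ at which $\tau=0$, then
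\begin{equation}\label{eq:decay}
\eps^2\le\frac C{1+t-t_0},\qquad \eps\le C\eps(t_0)\,\rme^{-\tau/4},
\end{equation}
and $\eps^2\asymp1/t$, $\tau\asymp\log t$ as $t\to\infty$. In particular the errors $O(\eps)$ are integrable in $\tau$.

\begin{lemma}\label{lem:excited}
There are $\delta_0,C_2>0$ such that, for a solution in $\cU_K$, the inequality $a_j(t_1)\ge C_2\eps(t_1)$ implies $a_j(t)\ge\min(\delta_0,a_j(t_1))$ for $t\ge t_1$. If the solution stays in $\cU_K$, then for each $j$ either $\liminf a_j>0$ or $a_j=O(\eps)$.
\end{lemma}

\begin{proof}
Since $\bar u\ge c\|a\|^2$, \eqref{eq:constraint} gives $\theta(1+\theta)+\bar u\ge c$. By \eqref{eq:a}, $a_j'>0$ whenever $C_2\eps\le a_j\le\delta_0$, for suitable $\delta_0$ and $C_2$. The first claim follows because $\eps$ is nonincreasing. If its hypothesis never holds, then $-C\eps\le a_j<C_2\eps$ at all times.
\end{proof}

We call $S=\{j:\liminf a_j>0\}$ the set of \emph{excited modes} of the solution.

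\section{Exceptional initial conditions}\label{sec:null}

A trajectory may leave some modes unexcited, or approach a saddle point of $R$. The usual stable manifold argument \cite{LSJR} does not apply directly, because the linearization of \eqref{eq:kfad} along $M$ has no unstable eigenvalue. We show instead that volume in the variables $(x,p)$ contracts only polynomially, whereas such trajectories must visit sets of much smaller volume. We tacitly take countable unions over an exhaustion of $M$ by compact sets $K$, and over integer times $t_0$ after which the solution stays in $\cU_K$. The flow up to time $t_0$ is a diffeomorphism onto its image, so we may measure sets of states at time $t_0$.

\subsection{A volume estimate}

\begin{lemma}\label{lem:volume}
Let $\cA$ be a Borel set of states at time $t_0$ whose solutions stay in $\cU_K$. If a Borel set $Z\subset\R^{2d}$ contains $(x(t),p(t))$ for all these solutions, then
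\begin{equation}\label{eq:volume}
|\cA|\le C\,|Z|\,\sup_{\cA}\exp\int_{t_0}^t\Delta\,\rd t',\qquad \Delta=(n+k)\,\Xi+p\cdot\nabla_p\Xi .
\end{equation}
Consequently there is $m_K$ with the following property. If $|Z_t|=O(t^{-m_K})$, the solutions that eventually stay in $\cU_K$ and satisfy $(x(t),p(t))\in Z_t$ for infinitely many integers $t$ form a null set.
\end{lemma}

\begin{proof}
We use the coordinates $z=(x,p)$ and $\eta=\xi-\Xi(z)$, which preserve volume. By \eqref{eq:eta}, the variational equations are
\[
\delta\dot z=\big(\delta p,-\nabla^2f(y)\delta x\big)+O(\eps)\,\delta z+O(\eps)\,\delta\eta,\qquad
\delta\dot\eta=-\big(\alpha+O(\eps^2)\big)\delta\eta+O(\eps^2)\,\delta z .
\]
Introduce the norm $\|\delta z\|_y^2=\|\delta p\|^2+\delta x^T(\nabla^2f(y)+\alpha^2/4)\,\delta x$. The first term of $\delta\dot z$ changes this norm at a relative rate of at most $\alpha/4$, and the motion of $y$ at a relative rate $O(\eps)$. The slope $\ell=|\delta\eta|/\|\delta z\|_y$ therefore satisfies
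\begin{equation}\label{eq:cone}
\dot\ell\le-\alpha\ell/2+C\eps^2\qquad\text{when }\ell\le1 .
\end{equation}

Consider the map $z(t_0)\mapsto z(t)$ on a slice $\eta(t_0)=\text{const}$ of $\cA$. Its tangent vectors start with $\ell=0$. Since $|\dot\eps/\eps|\le C\eps_0^2$, \eqref{eq:cone} gives $\ell\le C\eps^2$ at all later times. Thus $\delta\eta$ is a linear function of $\delta z$ of norm $O(\eps^2)$. By Liouville's formula, the Jacobian of the map has logarithmic derivative $-\Delta+O(\eps^3)$, and $\int\eps^3\rd t\le C$ by \eqref{eq:decay}.

The map is also injective. Let $(\delta z,\delta\eta)$ now be the difference of two distinct solutions from the slice. At a time when $\ell=1$, the distance $\|\delta z\|_y=|\delta\eta|$ is of order at most $\eps^3$. The two values of $\eps$ are then comparable, and the same estimates hold by the mean value theorem. So $\dot\ell<0$ at such a time. Hence $\ell<1$ always, and $\delta z$ never vanishes.

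A change of variables on each slice and an integration over $\eta(t_0)$ give \eqref{eq:volume}. Since $|\Delta|\le C\eps^2$, the exponential is $O(t^{C})$, with $C$ depending only on $K$. The last claim follows from the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}\label{lem:nonempty}
Almost every solution starting in $\cB$ has an excited mode.
\end{lemma}

\begin{proof}
If $S=\emptyset$, then $I_j=O(\eps^3)$ for all $j$, and $\theta=1+O(\eps)$. By \eqref{eq:H} and \eqref{eq:Xi},
\[
T=\frac{\alpha\mu}{4t}\big(1+O(t^{-1/2})\big),\qquad I_j=O(t^{-3/2}),\qquad\Delta=\frac{n+k+2}{2t}+O(t^{-3/2}).
\]
Split these solutions into countably many sets $\cA$ on which the implied constants are uniform. The first two relations confine $(x(t),p(t))$ to a set of volume $O(t^{-(n+1+3k)/2})$. By \eqref{eq:volume}, $|\cA|=O(t^{1/2-k})$, which tends to zero.
\end{proof}

\subsection{Unstable configurations}
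We need a perturbed form of the center-stable manifold theorem.

\begin{lemma}\label{lem:cs}
Let $b^*$ be a zero of a smooth vector field $Y$, and suppose that $DY(b^*)$ has an eigenvalue with positive real part. There is a Lipschitz graph $\Gamma$ of positive codimension such that every curve $b$ which stays sufficiently near $b^*$ on $[0,L]$, and satisfies $\|\dot b-Y(b)\|\le\delta$ there, has $\dist(b(0),\Gamma)\le C(\delta+\rme^{-cL})$.
\end{lemma}

\begin{proof}
Cut off the nonlinear part of $Y$, so that the time-one map $F$ is a small Lipschitz perturbation of a linear map. Split $b-b^*=(b_{cs},b_u)$ into center-stable and unstable parts, with adapted norms. There is an invariant graph $\Gamma=\{b_u=\psi(b_{cs})\}$ with Lipschitz constant at most one \cite{Sh}. Let $D(b)=\|b_u-\psi(b_{cs})\|$. Comparing $b$ with the point of $\Gamma$ that has the same $b_{cs}$ gives $D(F(b))\ge\beta D(b)$ for some $\beta>1$. Thus $D(b(i+1))\ge\beta D(b(i))-C\delta$ for integers $0\le i\le L-1$. The claim follows because $D$ is bounded along the curve.
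\end{proof}

We also use the usual averaging of vector fields. Let $X_0=\sum_l\Omega_l\Theta_l$, where the $\Theta_l$ generate commuting rotations and the functions $\Omega_l$ are invariant. If $[\Theta_l,Z]=\mathrm im_lZ$ for all $l$, then
\begin{equation}\label{eq:homological}
[X_0,Z]=\mathrm i(m\cdot\Omega)Z-\sum_l(Z\Omega_l)\Theta_l .
\end{equation}
The last term is an operator of square zero acting on $Z$. So $[X_0,\cdot]$ is invertible on such fields wherever $m\cdot\Omega\ne0$. The corresponding terms of a perturbation of $X_0$ can therefore be removed, order by order, by time-one maps.

\begin{lemma}\label{lem:normal}
Suppose that the $\omega_j(y^*)$ are rationally independent, and let $N\ge1$. Near $(y^*,0)$, one can change the coordinates $(y,v,q,r)$ by terms in $\cO_2$ so that the following holds. In the new coordinates, set
\[
\rho^2=\sum_jI_j,\qquad w_j=\frac{I_j}{\rho^2},\qquad\pi=\frac v\rho,\qquad\rd s=\rho\,\rd t,\qquad b=(\rho,w,y,\pi),
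\]
with $w$ in the hyperplane $\sum_jw_j=1$. Along solutions from $\cB$, at late times when $y$ is near $y^*$ and $\theta\le1/2$, we have $\rd b/\rd s=Y(b)+O(\eps^N)$. The field $Y$ is smooth, with components
\begin{equation}\label{eq:Y}
\begin{gathered}
Y_\rho=O(\rho^2),\qquad Y_y=\partial_\pi h_w+O(\rho),\qquad Y_\pi=-\partial_yh_w+O(\rho),\\
Y_{w_j}=-\frac{\rho\,w_j}{\alpha\mu}\Big(\frac{w_j}{g(\omega_j)}-\sum_l\frac{w_l^2}{g(\omega_l)}+O(\rho)\Big),
\end{gathered}
\end{equation}
where $h_w=\frac12\|\pi\|^2+w\cdot\omega(y)$ and $O(\rho^i)$ stands for $\rho^i$ times a smooth function. The image of Lebesgue measure under $(x,p)\mapsto b$ has a locally bounded density.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slave}, up to an error of arbitrarily high order, $(x,p)$ follows the field $\cL-\Xi_{N'}\,p\cdot\nabla_p$. Say that a field has degree $m$ if it maps each $\cO_l$ into $\cO_{l+m}$. Two symplectic changes of variables, generated by correctors in $\cO_3$ and $\cO_4$, make $H$ rotation-invariant up to $\cO_5$. The field is then the sum of three terms: an invariant Hamiltonian field, which conserves each $I_j$; the field $-\Xi\,p\cdot\nabla_p$, of degree two; and a field of degree three.

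Apply \eqref{eq:homological} with $X_0=\cL_0$ in degrees $2,3,\dots$, up to any prescribed order. Only finitely many divisors $m\cdot\omega$ occur, and they do not vanish near $y^*$. After truncation we obtain closed equations for $(y,v,I)$, polynomial in $(v,I)$. The equations for $y$ and $v$ are those of the Hamiltonian $\frac12\|v\|^2+I\cdot\omega(y)$, up to $\cO_2$ and $\cO_3$ respectively. The polynomial $\dot I_j$ vanishes when $I_j=0$, so by \eqref{eq:averages}
\[
\alpha\mu\,\dot I_j=-I_j\big(Q+I_j/g(\omega_j)+\cO_3\big).
\]
Substituting $v=\rho\pi$ and $I=\rho^2w$ gives \eqref{eq:Y}. Since $\rho\asymp\eps$, the remainder loses only a fixed power of $\eps$. Finally, $\rd y\,\rd v\,\rd I$ is a constant multiple of $\rho^{n+2k-1}\rd\rho\,\rd w\,\rd y\,\rd\pi$.
\end{proof}

For $y^*\in M$ and $S\neq\emptyset$, define $a^*$ by $a_j^*=0$ for $j\notin S$ and
\begin{equation}\label{eq:astar}
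a_j^*=\frac{g(\omega_j(y^*))}{\nu^*}\quad(j\in S),\qquad\nu^*=\sum_{j\in S}\omega_j(y^*)\,g(\omega_j(y^*)).
\end{equation}
We measure the distance to this configuration by $e(t)=\|y(t)-y^*\|+\theta(t)+\|a(t)-a^*\|$.

\begin{proposition}\label{prop:null}
Assume {\rm(A2)}, and let $y^*$ be a critical point of $R_S$. Each of the following occurs only for a null set of initial conditions in $\cB$.
\begin{enumerate}[\rm(i)]
\item $W_S(y^*)$ is not positive definite, and $e\to0$ uniformly on intervals $[t_i,t_i+t_i^{1/2+c}]$, for some $c>0$ and some integers $t_i\to\infty$.
\item $S$ is not full, and $e(t)\to0$.
\item $S$ is full, $W(y^*)$ is positive definite but $\nabla^2R(y^*)$ is not, and $e(t)=O(t^{-c})$ for some $c>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to treat a fixed rational $c\le1/2$. Let $w^*=a^*/\sum_ja_j^*$. The point $b^*=(0,w^*,y^*,0)$ is a zero of $Y$. In each case we show that, for any given $m$ and for $N$ large enough, the reduced variables lie within $t^{-m}$ of a fixed Lipschitz graph of positive codimension at infinitely many integer times. This confines $(x,p)$ to a set of volume $O(t^{-m})$, and Lemma~\ref{lem:volume} concludes.

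(i) The set $\{\rho=0,\ w=w^*\}$ is invariant under $Y$ and carries the Hamiltonian flow of $h_{w^*}$. The Hessian of its potential at $y^*$ is a positive multiple of $W_S$, which has a negative eigenvalue. So $DY(b^*)$ has a positive eigenvalue. The curve $b$ stays near $b^*$ during an interval of $s$-length of order $t_i^c$. Lemma~\ref{lem:cs} gives $\dist(b(t_i),\Gamma)=O(t_i^{-N/2})$.

(ii) Let $j\notin S$, so that $w_j\to0$. By \eqref{eq:Y}, at late times $\rd w_j/\rd s\ge\rho\,(\beta w_j-C\eps^{N-1})$ for some $\beta>0$. Now $\eps$ is nonincreasing and $\int\rho\,\rd s=\infty$. If $\beta w_j$ ever exceeded $2C\eps^{N-1}$, then $w_j$ would grow from then on. Hence $w_j=O(\eps^{N-1})$, and we take the graph $\{w_j=0\}$.

(iii) This instability acts only on the time scale $\tau$, so we average a second time. For $w$ near $w^*$, $h_w$ has a nondegenerate minimum $(y(w),0)$. By (A2), its frequencies are rationally independent at $w^*$. Birkhoff's normal form \cite{AKN} gives coordinates $\zeta\in\mathbb C^n$, centered at this minimum and smooth in $w$, in which $h_w$ is a function of $w$ and $J_l=|\zeta_l|^2$ up to $O(\|\zeta\|^{N+1})$. Thus
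\[
Y=\sum_l\Omega_l(w,J)\,\Theta^\zeta_l+\rho\,Y_1+O(\|\zeta\|^N),
\]
where $\Theta_l^\zeta$ rotates $\zeta_l$ and $Y_1$ is tangent to $\{\rho=0\}$.

Truncate Taylor expansions in $(\rho,\zeta)$ at order $N$, and apply \eqref{eq:homological} order by order in $\rho$. The generators have the form $\rho^iZ$, with $i\ge1$ and $Z$ tangent to $\{\rho=0\}$, and this class is stable under the brackets involved. The variables change by $O(\rho)$, and $\rho$ by $O(\rho^2)$. The field $Y_1$ is replaced by an invariant polynomial field, equal to its average at $\rho=0$. In the time $\rd\sigma=\rho\,\rd s$, the new variables $\bar b=(\rho,w,J)$ therefore satisfy
\[
\frac{\rd\bar b}{\rd\sigma}=\bar Y(\bar b)+O\big(\rho^{-1}(\rho+\|\zeta\|)^N\big),
\]
with $\bar Y$ smooth. The remainder is $O(t^{(1-cN)/2})$ because $\|\zeta\|=O(t^{-c/2})$. The image of Lebesgue measure under $\bar b$ still has a locally bounded density. By Lemma~\ref{lem:cs} with $L=\infty$, it remains to show that $(0,w^*,0)$ is a linearly unstable zero of $\bar Y$.

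The set $\{\rho=0,\ J=0\}$ is invariant under $\bar Y$, and on it
\[
\alpha\mu\,\bar Y_{w_j}=-w_j\Big(U_j-\sum_lw_lU_l\Big),\qquad U_j=\frac{w_j}{g(\omega_j(y(w)))}.
\]
At $w^*$ all the $U_j$ have the same value $U>0$, so this point is a zero. Let $B$ be the $k\times n$ Jacobian matrix of $\omega$ at $y^*$, and let $D=\operatorname{diag}(g'(\omega_j(y^*)))$. Differentiating $\sum_jw_j\nabla\omega_j(y(w))=0$ gives $UW\delta y=-B^T\delta w$. Hence
\[
(w_j^*\,\delta U_j)_j=U\Sigma\,\delta w,\qquad\Sigma=\mathrm{Id}+DBW^{-1}B^T .
\]
We have $\Sigma w^*=w^*$, and the linearization is the map induced by $-U\Sigma/(\alpha\mu)$ on $\R^k/\R w^*$. Apart from the eigenvalue $1$, $\Sigma$ has the same eigenvalues as $\mathrm{Id}+W^{-1}B^TDB$, which is $W^{-1}\nabla^2R$ by \eqref{eq:W}. One of these is negative, since $W$ is positive definite and $\nabla^2R$ has a negative eigenvalue. The linearization thus has a positive eigenvalue.
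\end{proof}

Under (A2) there are countably many pairs $(S,y^*)$, so one null set serves for all of them.

\section{Convergence analysis}\label{sec:cv}

We proceed in two steps. We first identify the possible limits, for arbitrary $\alpha$. We then construct a Lyapunov function which shows that a limit exists.

\subsection{Limits of convergent trajectories}

\begin{theorem}\label{thm:limits}
Assume {\rm(A1)} and {\rm(A2)}, and let $\alpha,\mu>0$. For almost every initial condition in $\cB$, if $x(t)$ converges to a point $y^*$, then $\nabla R(y^*)=0$, the matrix $W(y^*)$ is positive definite, and
\begin{equation}\label{eq:partition}
t\,T(t)\to0,\qquad t\,E_j(t)\to\frac{2\alpha\mu\,\big(\alpha^2+4\lambda_j(y^*)\big)}{(2k+1)\alpha^2+8\tr\nabla^2f(y^*)}\qquad(1\le j\le k).
\end{equation}
\end{theorem}

\begin{proof}
In the time $\int\eps\,\rd t$, which tends to infinity, the vector $p_T/\eps$ has a bounded derivative and differs from the velocity of $y$ by $O(\eps)$. Since $y$ converges, $p_T/\eps\to0$, that is, $\theta\to0$. By \eqref{eq:constraint}, the set $S$ of excited modes is nonempty.

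Define $a^*$ by \eqref{eq:astar}, evaluate the $\omega_j$ at $y^*$, and set $\Phi=\sum_{j\in S}a_j^*\omega_j\log(a_j^*/a_j)$. We have $\omega\cdot(a-a^*)\to0$, and the $a_j$ with $j\in S$ are bounded below. Therefore
\[
c\|a-a^*\|^2-o(1)\le\Phi\le C\|a-a^*\|^2+o(1).
\]
For $j\in S$ we have $u_j=1/\nu^*+(a_j-a_j^*)/g(\omega_j)+o(1)$, so \eqref{eq:a} gives
\[
\Phi'=-\sum_{j\in S}\omega_j(a_j-a_j^*)u_j+o(1)=-\sum_{j\in S}\frac{\omega_j(a_j-a_j^*)^2}{g(\omega_j)}+o(1)\le-c\,\Phi+o(1).
\]
Hence $a\to a^*$. By \eqref{eq:P}, $P_V'$ tends to $-\nabla R_S(y^*)\cdot V(y^*)/\nu^*$. Since $P_V$ is bounded and $\tau\to\infty$, this limit vanishes for every $V$. So $y^*$ is a critical point of $R_S$, and $e(t)\to0$.

By Proposition~\ref{prop:null}(i) and (ii), outside a null set $S$ is full and $W(y^*)$ is positive definite. Finally $\bar u\to1/\nu^*$, so \eqref{eq:H} gives $tH\to\alpha\mu\nu^*/(\nu^*+1)$. Together with $\theta\to0$ and $E_j/H\to a_j^*\omega_j$, this is \eqref{eq:partition}.
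\end{proof}

\subsection{A Lyapunov function for the sharpness}
The point $y$ oscillates along $M$ much faster than $a$ evolves, so $R(y)$ is not monotone. We replace it by the largest value of $\sum_jG(\omega_j)$ that the constraint $a\cdot\omega\le1$ allows. This is the construction of an indirect utility function in consumer theory.

\begin{lemma}\label{lem:lyap}
Assume that $k=1$, or that $\alpha>2\omega_k$ on $M$. Let $S\ne\emptyset$. There are smooth functions $\Psi$, $\nu\ge2$ and $\ho_j$ of $(a_j)_{j\in S}\in(0,\infty)^S$ with the following property. Consider a solution in $\cU_K$ with $a_j\ge\delta>0$ for $j\in S$ and $a_j=O(\eps)$ for $j\notin S$. Let $\cD_0=\theta+\sum_{j\in S}(\omega_j(y)-\ho_j)^2$. Then, with constants depending on $\delta$,
\begin{gather}
u_j=1/\nu+O(\sqrt{\cD_0})\qquad(j\in S),\label{eq:L1}\\
-C\eps\le\Psi-R_S(y)\le C(\cD_0+\eps),\label{eq:L2}\\
\Psi'\le-c\,\cD_0+C\eps.\label{eq:L3}
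\end{gather}
If $a^*$ is given by \eqref{eq:astar} with $y^*\in K$, then $\Psi(a^*)=R_S(y^*)$.
\end{lemma}

\begin{proof}
Sums are over $S$. Suppose first that $\alpha>2\omega_k$. Modify $g$ to the right of a neighborhood of $\max_K\omega_k$, and $G$ accordingly, so that $g'<0$ and $sg(s)\ge2$ on $(0,\infty)$, and $g(s)\to0$ as $s\to\infty$. Then $g$ is a decreasing diffeomorphism of $(0,\infty)$. The equations
\begin{equation}\label{eq:dual}
g(\ho_j)=\nu a_j,\qquad\sum a_j\ho_j=1
\end{equation}
have a unique solution, which is smooth in $a$, and $\nu=\sum\ho_jg(\ho_j)\ge2$. Set $\Psi=\sum G(\ho_j)$. At $a=a^*$ the solution is $\ho_j=\omega_j(y^*)$, which gives the last claim.

The identity
\begin{equation}\label{eq:u}
u_j-\frac1\nu=a_j\Big(\frac1{g(\omega_j)}-\frac1{g(\ho_j)}\Big)
\end{equation}
implies \eqref{eq:L1}. By \eqref{eq:constraint}, $\sum a_j(\ho_j-\omega_j)=\theta+O(\eps)$. Expanding the concave function $G$ at $\ho_j$, we see that $\Psi-R_S(y)$ equals $\nu\theta+O(\eps)$ plus a term between $0$ and $C\sum(\omega_j-\ho_j)^2$. This is \eqref{eq:L2}.

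Differentiating \eqref{eq:dual} gives $\partial\Psi/\partial a_j=-\nu\ho_j$. Therefore, by \eqref{eq:a},
\begin{align*}
\Psi'&=-\nu\Big[\theta(1+\theta)+\sum a_j(\omega_j-\ho_j)u_j\Big]+O(\eps)\\
&=-\nu\Big[\theta\Big(1+\theta-\frac1\nu\Big)+\sum a_j(\omega_j-\ho_j)\Big(u_j-\frac1\nu\Big)\Big]+O(\eps).
\end{align*}
Since $\nu\ge2$ and $1/g$ has a positive derivative, \eqref{eq:u} gives \eqref{eq:L3}.

If $k=1$, we leave $g$ unchanged, and \eqref{eq:dual} is solved by $\ho_1=1/a_1$. Then $\ho_1-\omega_1=\theta/a_1+O(\eps)$, which gives \eqref{eq:L1} and \eqref{eq:L2} because $G$ is increasing. The first expression for $\Psi'$ becomes $-\nu\theta(1+\theta-u_1)+O(\eps)$. As $u_1=\kappa_1a_1\omega_1/2\le1/2+O(\eps)$, this gives \eqref{eq:L3}.
\end{proof}

\subsection{Convergence to a flat minimum}

\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}, and suppose that $k=1$ or that $\alpha>2\omega_k$ on $M$. For almost every initial condition in $\cB$, there are a strict local minimizer $y^*$ of
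\[
R=\log{\det}'\,\nabla^2f+4\alpha^{-2}\tr\nabla^2f
\]
on $M$ and an exponent $c>0$ such that the solution of \eqref{eq:kfad} satisfies $\|x(t)-y^*\|=O(t^{-c})$ and \eqref{eq:partition}. Conversely, every local minimizer of $R$ on $M$ is the limit of $x(t)$ for a nonempty open set of initial conditions.
\end{theorem}

The parameters $\alpha$ and $\mu$ are fixed, and the initial condition need not be close to $y^*$ or to $M$. Note that $R$ does not depend on $\mu$.

\begin{proof}
We discard the null sets of Lemma~\ref{lem:nonempty}, Proposition~\ref{prop:null} and Theorem~\ref{thm:limits}. Let $S\ne\emptyset$ be the set of excited modes. Constants may now depend on the solution.

\emph{Step 1: decay of the dissipation.} Take $V=\nabla R_S$ in \eqref{eq:P}. By \eqref{eq:L1}, $\sum_ja_j\nabla\omega_j=\nabla R_S/\nu+O(\sqrt{\cD_0}+\eps)$. Hence $P_V'\le-c\|\nabla R_S\|^2+C(\cD_0+\eps)$. For a small $\beta>0$, the function $\Lambda=\Psi+\beta P_V$ then satisfies
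\begin{equation}\label{eq:Lambda}
\Lambda'\le-c\,\cD+C\eps,\qquad\cD=\cD_0+\|\nabla R_S(y)\|^2 .
\end{equation}
As $\Lambda$ is bounded and $\eps$ is integrable in $\tau$, $\Lambda$ has a limit $\Lambda_\infty$.

We claim that $\Lambda-\Lambda_\infty\le C(\cD+\eps)$ at late times. This is clear when $\cD$ exceeds a fixed threshold. Below a small threshold, $y$ is close to one of the finitely many critical points $y_1\in K$ of $R_S$. Its nondegeneracy and \eqref{eq:L2} give $|\Lambda-R_S(y_1)|\le C(\cD+\eps)$. There are finitely many critical values, so for a small enough threshold this forces $R_S(y_1)=\Lambda_\infty$, and the claim follows.

Gronwall's inequality, \eqref{eq:decay} and \eqref{eq:Lambda} now give $\Lambda-\Lambda_\infty\le C\rme^{-c\tau}$, and then
\begin{equation}\label{eq:tail}
\int_\tau^\infty\cD\,\rd\tau'\le C\rme^{-c\tau}.
\end{equation}
By \eqref{eq:constraint}, \eqref{eq:a} and \eqref{eq:L1}, $\|a'\|\le C(\sqrt\cD+\eps)$. The Cauchy--Schwarz inequality on unit intervals of $\tau$ shows that $a(t)=a^\infty+O(t^{-c})$ for some $a^\infty$.

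\emph{Step 2: long visits to a critical point.} By \eqref{eq:tail}, $\int_t^{2t}\cD\,\rd t'\le Ct^{1-c}$ for some $c\in(0,1)$. For large integers $t$, some subinterval of $[t,2t]$, with integer endpoints and length of order $t^{(1+c)/2}$, therefore carries an integral $O(t^{(1-c)/2})$. On the other hand $\dot y=O(\eps)$, $\dot T=O(\eps^3)$, $\dot H=O(\eps^4)$ and $\dot a=O(\eps^2)$, so that $|\dot\cD|\le Ct^{-1/2}$. The same integral is thus at least a constant times $t^{1/2}\sup\cD^2$. It follows that $\cD\to0$ uniformly on these subintervals.

Along a subsequence of them, $y$ tends uniformly to a single critical point $y^*$ of $R_S$, and $\theta\to0$. By \eqref{eq:constraint} and \eqref{eq:L1}, $a^\infty$ is the vector $a^*$ of \eqref{eq:astar}. So $e\to0$ on these subintervals, and Proposition~\ref{prop:null}(i) shows that $W_S(y^*)$ is positive definite.

\emph{Step 3: trapping.} By \eqref{eq:constraint} and Step 1, at all late times
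\[
\theta+\big(a^*\cdot\omega(y)-1\big)=O(t^{-c}).
\]
The function $a^*\cdot\omega-1$ vanishes at $y^*$ and has a nondegenerate minimum there, with Hessian $W_S/\nu^*$. Since $y$ visits every small ball around $y^*$ at arbitrarily late times, it eventually cannot leave it, and $\theta+\|y-y^*\|^2=O(t^{-c})$. Parts (ii) and (iii) of Proposition~\ref{prop:null} show that $S$ is full and $\nabla^2R(y^*)$ is positive definite. Together with $\|x-y\|=O(t^{-1/2})$ and Theorem~\ref{thm:limits}, this proves the first assertion.

\emph{Step 4: the converse.} Let $y^*$ be a local minimizer of $R$. Let $K$ be a small closed ball around it which contains no other critical point of $R$, with $R>R(y^*)$ on $\partial K$. Take $S$ full, and consider the nonempty open set of initial states in the interior of $\cU_K$ with $\eps(0)$ and $e(0)$ small. While $y\in K$, Lemma~\ref{lem:excited} gives $a_j\ge\min(\delta_0,a_j^*/2)$ for all $j$. By \eqref{eq:decay}, \eqref{eq:L2} and \eqref{eq:L3},
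\[
R(y(t))\le\Psi(a(0))+C\eps(0)<\min_{\partial K}R,
\]
because $\Psi(a^*)=R(y^*)$. So $y$ never leaves $K$. By \eqref{eq:W}, $W(y^*)\ge\nabla^2R(y^*)>0$, since either all $g'(\omega_j)$ are negative, or $k=1$ and $\nabla\omega_1(y^*)=0$. Steps 1--3 now give $x(t)\to y^*$ without any appeal to Proposition~\ref{prop:null}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A single equation}
Let $f=h^2/2$, where $0$ is a regular value of $h$, and let $M$ be a component of $\{h=0\}$. Then $k=1$ and $\lambda_1=\|\nabla h\|^2$. If this is a Morse function on $M$, Theorem~\ref{thm:main} applies for all $\alpha,\mu>0$. Thus KFAD solves $h=0$ and locally minimizes the sensitivity $\|\nabla h\|$ among the solutions.

For the example of the introduction, $h=x^TAx-1$ with $d\ge2$. Here $f$ is coercive, and its only critical point outside $M$ is the origin. The origin is linearly unstable and attracts a null set, so $\cB$ has full measure in $\R^{2d}\times\R_+$. In terms of the unit vector $z=A^{1/2}x$, $\lambda_1=4z^TAz$ is a Rayleigh quotient. It is a Morse function whose only local minimizers are the endpoints of the longest axis.

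\subsection{Cubic damping}
Letting $\alpha\to\infty$ with $\alpha\mu=1/\beta$ fixed leads formally \cite{KLS} to
\begin{equation}\label{eq:cubic}
\dot x=p,\qquad\dot p=-\nabla f(x)-\beta\|p\|^2p .
\end{equation}
Define $\cB\subset\R^{2d}$ as before, and take $G(s)=2\log s$ in (A2).

\begin{proposition}
Assume {\rm(A1)} and {\rm(A2)}, and let $\beta>0$. For almost every initial condition in $\cB$, the solution of \eqref{eq:cubic} converges to a local minimizer of $\det'\nabla^2f$ on $M$, and $tE_j\to2/(\beta(2k+1))$ for every $j$. Every such minimizer attracts an open set.
\end{proposition}

\begin{proof}
Set $\xi=\Xi_N=\Xi=\beta\|p\|^2$. This is \eqref{eq:Xi} with $\alpha\mu=1/\beta$, $\kappa_j=1$ and no term in $q_jr_j$, so \eqref{eq:averages} holds with $g(s)=2/s$. Lemma~\ref{lem:basic} follows from $\dot H=-\beta\|p\|^4$, Lemma~\ref{lem:slave} is trivial, and \eqref{eq:volume} is Liouville's formula. Since $g'<0$ everywhere and $sg(s)=2$, the remaining proofs apply unchanged.
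\end{proof}

Cubic damping thus produces exact equipartition of energy at zero temperature. It selects the local maximizers of $(\det'\nabla^2f)^{-1/2}$, which is the weight that a Gibbs measure gives to the points of $M$ at low temperature.

\subsection{Sharpness of the condition on $\alpha$}

\begin{proposition}\label{prop:sharp}
Let $\alpha,\mu>0$ and $\bar\omega>\alpha/2$. There is a smooth function on $\R^3$ with a circle $M$ of minimizers, satisfying {\rm(A1)}, {\rm(A2)} and $\omega_2<\bar\omega$, such that $x(t)$ has no limit for almost every initial condition in $\cB$.
\end{proposition}

By Lemma~\ref{lem:basic}, this includes almost every state with $\xi\ge0$ near $M\times\{0\}\times\{0\}$.

\begin{proof}
In cylindrical coordinates $(\varrho,\varphi,x_3)$, let $f=\frac12\omega_1(\varphi)^2(\varrho-1)^2+\frac12\omega_2(\varphi)^2x_3^2$ near the unit circle, and extend $f$ positively elsewhere. Fix $\alpha/2<s_1<s_2<\min(\bar\omega,2s_1)$. For small $\delta>0$, define the frequencies by
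\[
G(\omega_1)=G(s_1)+\delta\sin\varphi,\qquad G(\omega_2)=G(s_2)-\delta\sin\varphi-\delta^3\cos\varphi .
\]
Then $1<\omega_2/\omega_1<2$, which gives (A1). Each $R_S$ has two critical points, both nondegenerate, and $W_S=\nabla^2R_S$ there when $S$ is a singleton. The function $R=\mathrm{const}-\delta^3\cos\varphi$ is critical at $\varphi=0$ and $\varphi=\pi$. Since $g'(s_j)>0$, \eqref{eq:W} gives at both points
\[
W=-\delta^2\sum_j\frac{g'(s_j)}{g(s_j)^2}+O(\delta^3)<0 .
\]
An arbitrarily small change of $s_2$ makes $\omega_2/\omega_1$ irrational at all six critical points, so that (A2) holds. No critical point of $R$ has $W>0$, and Theorem~\ref{thm:limits} gives the result.
\end{proof}

\section{Conclusions}

Without linear damping, friction-adaptive descent does not stop at the first minimizer it approaches. It distributes the remaining energy among the normal modes according to \eqref{eq:partition}, and it uses this energy to minimize a second objective, built from the Hessian of $f$, although it evaluates only gradients. The relaxation rate $\alpha$ sets the weight of the trace against the determinant in this objective. When $\alpha$ is too small, the motion along the manifold need never end.

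The analysis has three limitations. It does not describe trajectories that accumulate at resonances of order at most four, where the modes can exchange energy directly. It concerns the continuous dynamics, and a fixed timestep is likely to modify $R$. Finally, it deals with motion along a connected set of minima, and does not address the transitions between energy levels observed for Morse clusters in \cite{KLS}.

\end{document}
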